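# THE LEAST NUMBER OF FEASIBLE DESCENT STEPS FOR REVERSE CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strongly convex function $f$ with bounded Hessian is to be minimized on $R^n$, $n\ge2$, subject to $g(x)\le0$ with $g$ concave. We ask how few steps can bring Mangasarian's optimality function within $\epsilon$ of zero, if each step is a feasible line segment that does not raise $f$. Under a uniform constraint qualification, and bounds on the initial gap and on $s\ge2$ derivatives, the worst case has the exact order $\epsilon^{-(2n+s-4)/(4(n+s-2))}$. For one constraint, the order $\epsilon^{-(n-1)/(2n)}$ holds with a constant independent of $g$, and is best possible. Near a nondegenerate solution with Lipschitz Hessians, $k$ steps can square the error if the ratio of constraint curvature to objective curvature is below $\cos^2(\pi/4k)$, and in general cannot if it is above. The lower bounds apply even to methods that know the whole problem. The upper bounds count steps, not function evaluations.

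## 1. INTRODUCTION

Mangasarian [3] gave a Newton method for the reverse convex program

1.1 $$\text{minimize } f(x) \text{ over } X=\{x\in R^n \mid g(x)\le 0\},$$

in which $f$ is strongly convex and $g:R^n\to R^m$ is concave. Like the methods of Rosen [8] and Meyer [6], it rests on the fact that the polyhedron

1.2 $$\Gamma(x)=\{y \mid g(x)+\nabla g(x)(y-x)\le 0\}$$

lies in $X$. From $x\in X$ the method moves to $x+d$, where $d$ solves

1.3 $$\theta(x)=\min_d\{\nabla f(x)d+\tfrac12 d\,\nabla^2f(x)d \mid x+d\in\Gamma(x)\}.$$

The optimality function $\theta$ is nonpositive on $X$ and vanishes exactly at the Kuhn-Tucker points.

The main theorem of [3] asserts quadratic convergence, with constants that involve no bound on $g$. That theorem is incorrect. For $f(y,t)=\frac12(y^2+t^2)$ and $g(y,t)=1-t-y^2/4$ all its hypotheses hold, yet the iterates from $(1,1)$ are $(2^{-i},1)$. The estimate preceding formula 3.22 of [3] requires $x_{i+1}\in\Gamma(x_{i-1})$, which fails here. It is now well understood that neglecting constraint curvature usually leaves only a linear rate [5].

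This suggests a question. Suppose that the Hessian in 1.3 is replaced at every step by the best possible matrix, chosen with full knowledge of the problem and subject only to descent. How many steps are still needed, and how much of a bound independent of $g$ can be saved? For convex $X$ a single feasible segment reaches the solution. For reverse convex $X$ we determine the exact worst-case order in every dimension $n\ge2$ and every finite smoothness class, under a uniform constraint qualification. For one constraint we find the best bound that is independent of $g$. We also find, apart from borderline cases, how long the onset of quadratic convergence must be delayed near a nondegenerate solution.

The standard guarantee for reaching $\theta\ge-\epsilon$ by successive linearization is $O(1/\epsilon)$ steps, with a constant free of the curvature of $g$; see Yurtsever and Sra [12, Corollary 4.4]. Our exponents lie in $[1/4,1/2)$. Lower bounds for stationary points such as those in [10,2,9] count oracle calls, and so say nothing about a method that knows the problem. Ours are geometric, like the straight line complexity of interior point methods [1]. The local obstruction for a single step is the Maratos effect [4], which feasible methods such as [7] avoid by searching along arcs. We borrow the use of a long winding valley from [10,2], and local polynomial approximation from Yomdin [11].

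Section 2 contains the definitions, the assumptions and three theorems. The two global theorems are proved in Section 3 and the local one in Section 4. The Appendix constructs the valley.

## 2. DESCENT PATHS, ASSUMPTIONS AND STEP COUNTS

**2.1 Definition.** A sequence $x_0,x_1,\dots$ is a *descent path* if $[x_i,x_{i+1}]\subset X$ and $f(x_{i+1})\le f(x_i)$ for all $i$. It is *linearized* if also $x_{i+1}\in\Gamma(x_i)$. Given $x_0$, let $N(\epsilon)$ be the least number of steps in a descent path that ends at a point where $\theta\ge-\epsilon$. Let $N_\Gamma(\epsilon)\ge N(\epsilon)$ be the same number for linearized paths.

Every monotone method based on convex inner approximations of $X$ that contain the current point generates a descent path. Apart from repeated points, the linearized paths are exactly the monotone sequences obtained from 1.3 with arbitrary positive definite matrices in place of the Hessian. Indeed, a nonzero step $d$ from $x$ has $\nabla f(x)d<0$, so $Bd=-\nabla f(x)$ for some symmetric positive definite $B$.

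Let $n\ge2$, let $s\ge2$ be an integer, and put $\Omega=\{x\mid f(x)\le f(x_0)\}$. We use the following assumptions.

**2.2** $f$ is twice continuously differentiable and $M_1yy\le y\nabla^2f(x)y\le M_2yy$ for all $x,y\in R^n$, where $M_1>0$.

**2.3** $g$ is concave and continuously differentiable on $R^n$.

**2.4** $x_0\in X$ and $f(x_0)-\min_{R^n}f\le1$.

**2.5** The derivatives of orders $1,\dots,s-1$ of $f$ and of each $g_j$ are Lipschitz continuous on $R^n$ with constant $L\ge1$, and $\|\nabla g_j\|\le L$ on $\Omega$.

**2.6** For some $\sigma\in(0,1]$ and each $x\in X\cap\Omega$, there is a $z$ with $\|z\|\le1$ such that $\nabla g_j(x)z\le-\sigma$ for all $j\in J(x)=\{j\mid g_j(x)\ge-\sigma\}$.

Assumption 2.4 only fixes the scale of $f$. By compactness, the constraint qualification of [3] implies 2.6 for some $\sigma$.

**2.7 Step Count Theorem.** *Let*
$$\gamma=\frac{2n+s-4}{4(n+s-2)}.$$

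*(a) Under 2.2 to 2.6, $N_\Gamma(\epsilon)\le C\epsilon^{-\gamma}$ for $0<\epsilon\le1$, where $C$ depends only on $n,m,s,M_1,M_2,L,\sigma$.*

*(b) For each sufficiently small $\epsilon$ there is a problem with $N(\epsilon)\ge c\,\epsilon^{-\gamma}$, where $c>0$ depends only on $n$ and $s$. It has $m=1$, $f=\frac12\|x\|^2$ and $g\in C^\infty$, and satisfies 2.2 to 2.6 with $L=2$ and $\sigma=\frac12$.*

In the plane the exponent is $1/4$ for every $s$. For fixed $s$ it increases to $1/2$ with the dimension.

**2.8 Single Constraint Theorem.** *Let $m=1$ and assume only 2.2 to 2.4. Then $N(\epsilon)\le C\epsilon^{-(n-1)/(2n)}$ for $0<\epsilon\le1$, where $C$ depends only on $n$ and $M_2/M_1$. The exponent cannot be lowered.*

For the local result we assume the following.

**2.9** $\bar x$ is a Kuhn-Tucker point with multiplier $\bar u$ and active set $I$, and $f$ and $g$ have Lipschitz Hessians near $\bar x$. The gradients $\nabla g_j(\bar x)$, $j\in I$, are linearly independent, and $\bar u_j>0$ for $j\in I$. The space $T=\{v\mid\nabla g_I(\bar x)v=0\}$ is nonzero. With $H=\nabla^2f(\bar x)$ and $S=-\sum_j\bar u_j\nabla^2g_j(\bar x)$,
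$$0<\rho:=\max_{0\ne v\in T}\frac{vSv}{vHv}<1.$$

The inequality $\rho<1$ is the usual second order sufficient condition. Write $\rho=\cos^2\alpha$ with $0<\alpha<\pi/2$, and $\|v\|_H^2=vHv$.

**2.10 Delay Theorem.** *Assume 2.2, 2.3 and 2.9, and let $k\ge1$ be an integer.*

*(a) If $\rho>\cos^2(\pi/4k)$, there are feasible points $x_0\to\bar x$, $x_0\ne\bar x$, from which every descent path satisfies*
$$\|x_k-\bar x\|_H\ge(\cos 2k\alpha-o(1))\,\|x_0-\bar x\|_H,\qquad\text{where }\cos2k\alpha>0.$$

*(b) If $\rho<\cos^2(\pi/4k)$, there is a constant $C$ such that every feasible $x_0$ near $\bar x$ starts a descent path with*
$$\|x_k-\bar x\|\le C\|x_0-\bar x\|^2,\qquad \|x_{i+1}-\bar x\|\le C\|x_i-\bar x\|^2\quad(i\ge k).$$

The delay is therefore asymptotic to $\frac\pi4(1-\rho)^{-1/2}$ as $\rho\to1$. The path in (b) is built from Newton estimates, the active set and constants depending on the problem. It does not use $\bar x$ itself.

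The global upper bounds come from postponing descent. If $f$ is held at its level while a decrease $h$ is available, the constraints acquire slack of order $h$, and this permits steps of length of order $\sqrt h$. Finding such a path may take many evaluations of $f$ and $g$, and we make no claim about their number. We do not know whether Theorem 2.8 extends to each fixed $m>1$.

## 3. PROOF OF THE GLOBAL THEOREMS

We may suppose that $f$ has the unconstrained minimum $0$ at the origin, so that $2M_1f\le\|\nabla f\|^2\le2M_2f$. The letters $c,C$ denote positive constants depending only on the parameters named in the theorem being proved.

We need two elementary estimates. In polar coordinates $\partial f/\partial r\ge M_1r$, so $r^{n-1}dr\le r^{n-2}df/M_1$ along each ray. Hence, for $0\le E\le1$ and bounded $t>0$,

3.1 $$\operatorname{vol}\{x\mid |f(x)-E|\le t\}\le Ct.$$

Next, if $h$ runs through a geometric progression with ratio 2, then

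3.2 $$\sum_h\min\{(h/\epsilon)^{1/2},\ h^{-1/2-(n-2)/s}\}\le C\epsilon^{-\gamma}.$$

This holds because both expressions equal $\epsilon^{-\gamma}$ at $h=\epsilon^{s/(2(n+s-2))}$, and their minimum decays geometrically on each side of that value.

**3.3 Lemma (Damped step).** *Assume 2.2 and 2.3. Let $q\in X$, let $d$ solve 1.3 at $q$, and put $\lambda=M_1/(2M_2)$. Then $[q,q+\lambda d]\subset\Gamma(q)$ and $f(q+\lambda d)\le f(q)-\lambda|\theta(q)|$. Along this segment $f$ falls by at least $(M_1|\theta(q)|/2)^{1/2}$ per unit length.*

**Proof.** The convex set $\Gamma(q)$ contains $q$ and $q+d$. Optimality of $d$ gives $(\nabla f(q)+\nabla^2f(q)d)d\le0$, and so $|\theta(q)|\ge\frac12M_1\|d\|^2$. For $0\le t\le\lambda$,
$$\frac{d}{dt}f(q+td)\le\nabla f(q)d+\tfrac12M_1\|d\|^2\le\theta(q).$$
Both estimates follow. Q.E.D.

**3.4 Lemma (Bounds from the dual).** *Under 2.2 to 2.6 there are constants $C_0\ge1$ and $\eta>0$ such that, for $q,x\in X\cap\Omega$:*

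*(a) $|\theta(x)|\le C_0(|\theta(q)|+\|x-q\|)$;*

*(b) if $f(q)\le\eta$, then $f(q)-\min_Xf\le C_0|\theta(q)|$.*

**Proof.** By quadratic programming duality,

3.5 $$|\theta(q)|=\min_{u\ge0}\Big\{\tfrac12(\nabla f(q)+u\nabla g(q))\nabla^2f(q)^{-1}(\nabla f(q)+u\nabla g(q))-ug(q)\Big\}.$$

Let $u$ attain the minimum and put $F=f+ug$. Then $\|\nabla F(q)\|^2\le2M_2|\theta(q)|$ and $-ug(q)\le|\theta(q)|$. The second inequality gives $\sigma\sum_{j\notin J(q)}u_j\le|\theta(q)|$. Multiplying $\nabla F(q)$ by the vector $z$ of 2.6 gives
$$\sigma\sum_{j\in J(q)}u_j\le\|\nabla f(q)\|+\|\nabla F(q)\|+L|\theta(q)|/\sigma .$$
Since $\lambda|\theta(q)|\le f(q)\le1$, we obtain $\sum_ju_j\le C\sqrt{f(q)}$.

Using this $u$ in the dual problem at $x$ proves (a), because $\nabla F$ and $ug$ have bounded Lipschitz constants on the bounded convex set $\Omega$.

For (b), choose $\eta$ so small that $f(q)\le\eta$ implies $L\sum_ju_j\le M_1/2$. Then $F$ is strongly convex with modulus $M_1/2$. Every $y\in X$ therefore satisfies
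$$f(y)\ge F(y)\ge F(q)-\|\nabla F(q)\|^2/M_1\ge f(q)-(1+2M_2/M_1)|\theta(q)|.$$
Q.E.D.

The next lemma lets us travel on the level $f=E$ above any path in the set
$$W(E,h)=\{q\mid E-3h\le f(q)\le E-h/2,\ \ g_j(q)\le\kappa h\text{ for all }j\}.$$

**3.6 Lemma (Level step).** *Under 2.2 to 2.6 there are positive constants $\kappa\le\frac12$, $c_0$, $C_1$, $h_0$, with $C_1h_0\le\sqrt{\kappa h_0}$, such that each $p\in X\cap\Omega$ with $E=f(p)>\eta$ has one of the following properties.*

*(i) $\Gamma(p)$ contains a point where $f\le E-c_0$.*

*(ii) There is a $z$ with $\|z\|\le1$ such that, whenever $0<h\le h_0$, $q\in W(E,h)$ and $\|q-p\|\le2\sqrt{\kappa h}$, some $t\in(0,C_1h]$ satisfies*
$$q+tz\in\Gamma(p),\qquad f(q+tz)=E.$$
*If moreover $q\in X$, then $q+tz,\ q+tz/2,\ q+tz/4,\dots$ is a linearized descent path whose first step lowers $f$ by at least $c_0h$.*

**Proof.** Take $z$ and $J=J(p)$ from 2.6, and put $b=\sigma\sqrt{2M_1\eta}/(4L)$.

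Suppose first that $\nabla f(p)z<2b$. The vector $z'=z-(\sigma/L)\nabla f(p)/\|\nabla f(p)\|$ satisfies $\|z'\|\le2$, $\nabla f(p)z'\le-2b$, and $\nabla g_j(p)z'\le0$ for $j\in J$. Thus $p+tz'\in\Gamma(p)$ for $0\le t\le\sigma/(2L)$, and a small constant $t$ gives (i).

Suppose now that $\nabla f(p)z\ge2b$. On a ball of constant radius about $p$ we then have $b\le\nabla f\,z\le C$, and $\nabla g_j\,z\le-\sigma/2$ for $j\in J$. If the radius is small enough, any two points $x,y$ of the ball satisfy $g_j(x)+\nabla g_j(x)(y-x)\le0$ for $j\notin J$. For $j\in J$ we use

3.7 $$g_j(x)+\nabla g_j(x)(y-x)\le g_j(y)+\tfrac L2\|y-x\|^2.$$

When $h_0$ is small, the ball contains $q+tz$ for $0\le t\le3h/b$. Hence $f(q+tz)=E$ for some $t\in[ch,3h/b]$, with $c$ independent of $\kappa$. For $x=p$ and $y=q+tz$, the right side of 3.7 is at most
$$\kappa h-\sigma t/2+4L\kappa h+Lt^2.$$
This is negative if first $\kappa$ and then $h_0$ are chosen small. Put $C_1=3/b$, and reduce $h_0$ if necessary so that $C_1h_0\le\sqrt{\kappa h_0}$.

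Finally let $q\in X$ and $0<\tau\le t$. For $x=q+\tau z$ and $y=q+\tau z/2$, the right side of 3.7 is at most $-\sigma\tau/4+L\tau^2/8\le0$. Also $f(y)\le f(x)-b\tau/2$. This proves (ii). Q.E.D.

We shall use the following fact about semialgebraic sets [11, Chapter 4]. Given $n,l,s$, there is a $K$ with this property: a subset of a closed cube of side $r$ in $R^n$, defined by $l$ weak polynomial inequalities of degree at most $s$, has at most $K$ connected components, and any two points of a component are joined within it by a path of length at most $Kr$.

**3.8 Lemma (Short cut).** *Assume 2.2 to 2.6, and let $0<E\le1$ and $0<h\le h_0$. The ends of any continuous path in $X\cap\{E-2h\le f\le E-h\}$ can be joined in $W(E,h)$ by a path of length at most $Ch^{-(n-2)/s}$.*

**Proof.** Divide $R^n$ into closed cubes of side $r=ch^{1/s}$. Choose $c$ so that on each cube the Taylor polynomials $\tilde f,\tilde g_j$ of degree $s-1$ have error at most $\kappa h/2$. The cubes that meet the path lie in $\{|f-E|\le Cr\}$. By 3.1 there are at most $Cr^{1-n}$ of them.

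In each of these cubes consider the set
$$\{\tilde g_j\le\kappa h/2\text{ for all }j,\quad E-2h-\kappa h/2\le\tilde f\le E-h+\kappa h/2\}.$$
It contains the part of the path in that cube, and it lies in $W(E,h)$. The components of all these sets are compact, number at most $Cr^{1-n}$, and cover the path. Since the path is connected, its ends are linked by a chain of distinct components, each meeting the next. Crossing each component costs length at most $Kr$, so the total is at most $Cr^{2-n}$. Q.E.D.

**Proof of Theorem 2.7(a).** Put $\epsilon'=\epsilon/(2C_0)$. Once $f\le\eta$, Lemmas 3.3 and 3.4(b) show that each damped step reduces $f-\min_Xf$ by a fixed factor. Since $\lambda|\theta|\le f-\min_Xf$, at most $C\log(2/\epsilon)$ further steps are then needed.

It therefore suffices to construct one *stage*. A stage starts at $x\in X\cap\Omega$ with $E=f(x)>\eta$ and $\theta(x)<-\epsilon$. In at most $C\epsilon^{-\gamma}$ linearized steps it must either reach $\theta\ge-\epsilon$ or lower $f$ by a constant. Only boundedly many stages can occur.

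From $x$, compute damped steps until the first iterate $q^*$ with $\theta(q^*)\ge-\epsilon'$. The resulting polygon serves only as a guide. By Lemma 3.3 it is finite, and $f$ falls along it by at least $\lambda\epsilon'$ in all and by at least $(M_1\epsilon'/2)^{1/2}$ per unit length. Put
$$h_1=\epsilon'\min\{\lambda,\ \kappa M_1/2,\ h_0\}.$$
The point of the guide where $f=E-h_1$ is then within $\sqrt{\kappa h_1}$ of $x$.

For $h=h_1,2h_1,4h_1,\dots$, as long as $h\le h_0$ and the guide has not ended, take the piece of the guide on which $E-2h\le f\le E-h$. Replace it by the path of Lemma 3.8 if that is shorter. The result lies in $W(E,h)$ and has length at most
$$C\min\{h/\sqrt\epsilon,\ h^{-(n-2)/s}\}.$$
Mark points on it, including its ends, at spacing at most $\sqrt{\kappa h}$. By 3.2, a total of $C\log(2/\epsilon)+C\epsilon^{-\gamma}\le C\epsilon^{-\gamma}$ marks suffices.

Now start at $p=x$ and treat the marks $q$ in order. If $p$ has property (i) of Lemma 3.6, take that step and end the stage. Otherwise move to the point $q+tz$ of property (ii). This point lies on the level $E$ and within $C_1h\le\sqrt{\kappa h}$ of $q$, so the lemma applies again at the next mark.

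Suppose that all marks are used. The last one lies on the guide and is therefore feasible. If it is $q^*$, at most $C\log(2/\epsilon)$ halving steps bring us within $\epsilon'$ of $q^*$, and there $\theta\ge-\epsilon$ by Lemma 3.4(a). Otherwise the last $h$ exceeds $h_0/2$, and one halving step lowers $f$ by at least $c_0h_0/2$. Q.E.D.

**Proof of Theorem 2.7(b).** Write $x=(y,t)\in R^{n-1}\times R$. For a large integer $k$, take $U,\psi,\tau,\ell$ from Lemma A.1 with $d=n-1$. Choose $w=c/k$ so that $wU\subset\{\|y\|\le\frac12\}$. Put
$$A=aw^s,\qquad\phi(y)=A\psi(y/w),\qquad f(x)=\tfrac12\|x\|^2,\qquad g(x)=\tfrac12-f(x)-\phi(y).$$
Fix $a>0$, independently of $k$, so that $\phi$ and its derivatives up to order $s$ have norm at most $1/10$. Then $g$ is concave. Choose $x_0=(y_0,t_0)$ with $\psi(y_0/w)=\tau(y_0/w)=1$ and $g(x_0)=0$.

On $X\cap\Omega$ we have

3.9 $$\tfrac12-2A\le\tfrac12-\phi(y)\le f(x)\le\tfrac12-A.$$

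Hence on this set $\psi(y/w)\ge1$, $\|y\|\le\frac12$, $\|x\|^2\ge\frac45$ and $|t|\ge\frac12$. Assumptions 2.2 to 2.6 hold with the stated constants and $z=x/\|x\|$.

We first bound $\theta$ on $X\cap\Omega$. For $u\ge0$, let $\delta$ be the norm of
$$\nabla f(x)+u\nabla g(x)=\big((1-u)y-u\nabla\phi(y),\ (1-u)t\big).$$
If $\delta\le\frac14$, then $|1-u|\le2\delta\le\frac12$ and $u\|\nabla\phi\|\le2\delta$, so $\|\nabla\phi\|\le4\delta$. The last inequality is trivial if $\delta>\frac14$. By 3.5, $|\theta(x)|\ge\|\nabla\phi(y)\|^2/32$. Lemma A.1(iii) now gives

3.10 $$|\theta(x)|\ge c(w^{s-1}/\ell)^2\ge ck^{-2(n+s-2)}\qquad\text{if }\tau(y/w)\le\ell-1.$$

We next bound the steps. Since $f$ is convex, every segment $[x,x']$ of a descent path lies in $X\cap\Omega$. Applying 3.9 at its ends and its midpoint gives
$$\tfrac18\|x-x'\|^2=\tfrac12f(x)+\tfrac12f(x')-f\big(\tfrac12(x+x')\big)\le A.$$
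Along the whole segment $y/w$ stays in $U$, where $\nabla\tau$ is bounded. So one step changes $\tau(y/w)$ by at most $C\sqrt A/w\le Ck^{1-s/2}$.

Take the largest $k$ for which the last bound in 3.10 exceeds $\epsilon$. To reach $\theta\ge-\epsilon$, a descent path must raise $\tau$ from $1$ to more than $\ell-1$. This requires at least
$$c\ell k^{s/2-1}\ge ck^{n-2+s/2}\ge c\epsilon^{-\gamma}$$
steps. Q.E.D.

**Proof of Theorem 2.8.** Let $\gamma=(n-1)/(2n)$, the exponent for $s=2$. By Theorem 2.7(b) it cannot be lowered.

For the upper bound, let a stage start at $q_0\in X$ with $f(q_0)=E$ and $\theta(q_0)<-\epsilon$. Then $E>\lambda\epsilon$ by Lemma 3.3. We show that $C(E/\epsilon)^\gamma$ steps reach either $\theta\ge-\epsilon$ or $f<(1-h_0)E$, where $h_0$ now denotes a small constant depending only on $M_2/M_1$. The costs of the stages are then bounded by a geometric series, which proves the theorem. Rescaling $x$, $f$ and $\epsilon$, we may take $E=M_1=1$.

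As a guide use Rosen's iteration [8], in which $q_{i+1}$ minimizes $f$ on $\Gamma(q_i)$. Put $h_i=1-f(q_i)$ for $i\ge1$, and stop at the first index $K$ with $\theta(q_K)\ge-\epsilon$ or $h_K>h_0$. We may suppose $K\ge2$. For $i<K$, the decrease $f(q_i)-f(q_{i+1})$ is at least $\lambda\epsilon$ by Lemma 3.3, and at least $\frac12\|q_{i+1}-q_i\|^2$ by strong convexity. Therefore

3.11 $$\|q_{i+1}-q_i\|\le C\,(f(q_i)-f(q_{i+1}))/\sqrt\epsilon.$$

For $1\le i<K$ we have $q_i\ne0$. Because $m=1$, the set $\Gamma(q_{i-1})$ is then the half-space
$$P_i=\{x\mid\nabla f(q_i)(x-q_i)\ge0\}\subset X,$$
which does not contain the origin. Let $p_i$ be the positive multiple of $q_i$ on the level $f=1$. Then $p_0=q_0$, and $\|p_i-q_i\|\le Ch_i$ for $1\le i<K$. Since $P_i$ contains $q_{i-1}$ and $q_i$ but not the origin, it contains $p_{i-1}$ and $p_i$. So we may step from $p_{i-1}$ to $p_i$.

Sort the indices $1\le i<K$ into classes, first by the power $h$ of 2 with $h/2<h_i\le h$, and then by the cube containing $q_i$ in a grid of cubes of diameter $c\sqrt h$. If $c$ and $h_0$ are small, any two indices $i,j$ of one class satisfy
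$$\nabla f(q_j)(p_i-q_j)\ge h_j-\tfrac12M_2\|p_i-q_j\|^2\ge0.$$
Thus $[p_i,p_j]\subset P_j$, and we may step from $p_i$ to $p_j$.

Go from $p_0$ to $p_1$. On entering a class, jump to its last index, and then advance by one index. On reaching $p_{K-1}$, move to $q_{K-1}$ and then to $q_K$. This is a descent path with at most two steps per class and two more.

Only values $h\ge\lambda\epsilon$ occur. For each of them the number of classes is at most $C(h/\epsilon)^{1/2}$ by 3.11, and at most $Ch^{-(n-1)/2}$ by 3.1. Now apply 3.2 with $s=2$. Q.E.D.

## 4. PROOF OF THE DELAY THEOREM

Constants may now depend on the problem and on $k$. The inactive constraints hold near $\bar x$ and can be ignored. Expansion of the Lagrangian gives

4.1 $$f(x)-f(\bar x)=-\bar ug(x)+\tfrac12(x-\bar x)(H-S)(x-\bar x)+O(\|x-\bar x\|^3).$$

By linear independence, the distance from $x-\bar x$ to $T$ is $O(\|g_I(x)\|+\|x-\bar x\|^2)$. With 4.1 and 2.9 this shows that, for feasible $x$ near $\bar x$,

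4.2 $$f(x)-f(\bar x)\ge c(\|x-\bar x\|^2+\|g_I(x)\|).$$

**4.3 Lemma (Feasible chords).** *Let $G$ have a Lipschitz Hessian near $\bar x$. Let $a,b$ lie within $O(e)$ of $\bar x$, where $e>0$ is small, and let $G(a)\le0$ and $G(b)\le0$. Put*
$$A=\sqrt{-2G(a)},\qquad B=\sqrt{-2G(b)},\qquad D=-(b-a)\nabla^2G(\bar x)(b-a).$$
*Then $G\le0$ on $[a,b]$ if $D+Ce^3\le(A+B)^2$, and only if $D-Ce^3\le(A+B)^2$.*

**Proof.** The remainder formula for linear interpolation gives
$$\begin{aligned}-2G((1-t)a+tb)&=(1-t)A^2+tB^2-t(1-t)(D+O(e^3))\\&=((1-t)A-tB)^2+t(1-t)\big((A+B)^2-D+O(e^3)\big).\end{aligned}$$
Divide by $t(1-t)$. The first term is then nonnegative and has infimum $0$ on $0<t<1$. Q.E.D.

**Proof of Theorem 2.10(a).** Choose $v\in T$ with $vHv=1$ and $vSv=\rho$. Then $vSy=\rho\,vHy$ for $y\in T$. The definition of $\rho$ and the Cauchy-Schwarz inequality give

4.4 $$y(H-S)y\ge(1-\rho)(vHy)^2,\qquad ySy\ge\rho(vHy)^2\qquad(y\in T).$$

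For small $e>0$ take $x_0=\bar x+ev+O(e^2)$ with $g_I(x_0)=0$. The segments of a descent path form a connected subset of $X\cap\Omega$. So 4.1 and 4.2 give $x_i-\bar x=O(e)$ and $g_I(x_i)=O(e^2)$, uniformly over all such paths.

Take any sequence of these paths with $e\to0$. Along a subsequence, for $0\le i\le k$,
$$(x_i-\bar x)/e\to y_i\in T,\qquad\sqrt{-2\bar ug(x_i)}\,/e\to A_i.$$
Formula 4.1, and Lemma 4.3 with $G=\bar ug$, yield
$$A_i^2+y_i(H-S)y_i\le1-\rho,\qquad(y_{i+1}-y_i)S(y_{i+1}-y_i)\le(A_i+A_{i+1})^2.$$

By 4.4 and the first inequality we can write $vHy_i=\cos\varphi_i$, with $0\le\varphi_i\le\pi$, $\varphi_0=0$ and $A_i\le\sin\alpha\sin\varphi_i$. By 4.4 and the second,
$$\cos\alpha\,|\cos\varphi_i-\cos\varphi_{i+1}|\le\sin\alpha\,(\sin\varphi_i+\sin\varphi_{i+1}).$$
The half-angle formulas turn this into $|\varphi_{i+1}-\varphi_i|\le2\alpha$. The hypothesis on $\rho$ says that $2k\alpha<\pi/2$. Therefore $\|y_k\|_H\ge\cos\varphi_k\ge\cos2k\alpha$. Since the sequence of paths was arbitrary, (a) follows. Q.E.D.

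**Proof of Theorem 2.10(b).** Let $x\ne\bar x$ be feasible and near $\bar x$. Apply one Newton step to the equations $\nabla f+u_I\nabla g_I=0$, $g_I=0$, starting from $x$ and its least squares multiplier. By 2.9 the Jacobian is Lipschitz continuous and is nonsingular at the solution. So the resulting point $\hat x$ satisfies $\hat x-\bar x=O(\|x-\bar x\|^2)$. Put $y=x-\hat x$ and $e=\|y\|$, which is comparable to $\|x-\bar x\|$.

By linear independence, a point near $\bar x$ with $g_I=O(e^2)$ can be moved by $O(e^2)$ so that its slacks $-g_j$, $j\in I$, take any prescribed values of size $O(e^2)$. We call this *adjusting* the point. Fix $K_1>\max_{j\in I}\|\nabla^2g_j(\bar x)\|$, and then a sufficiently large $K_2$.

(Case 1: $\|g_I(x)\|\ge K_2e^2$.) Adjust $\hat x$ to a point $x'$ whose slacks all equal $K_1e^2$. Lemma 4.3 shows that $[x,x']\subset X$. We have $f(x')-f(\bar x)=O(e^2)$ with a constant independent of $K_2$. So 4.2 gives $f(x')\le f(x)$ when $K_2$ is large.

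(Case 2: $\|g_I(x)\|<K_2e^2$.) Now $y$ is within $O(e^2)$ of $T$, and hence
$$Q:=y(H-S)y\ge ce^2,\qquad ySy\le Q\cot^2\alpha+O(e^3).$$
Let $\beta=\pi/(4k)$, so that $\beta<\alpha$ by hypothesis. Put $b_j=-y\nabla^2g_j(x)y+\mu e^2$. For a sufficiently small constant $\mu>0$,
$$P:=\tan^2\beta\sum_{j\in I}\bar u_jb_j\le Q-ce^2.$$

Put $\varphi_i=2i\beta$ and $x_0=x$. For $1\le i\le k$, obtain $x_i$ by adjusting $\hat x+y\cos\varphi_i$ so that
$$-g_j(x_i)=\tfrac12b_j\tan^2\beta\,\sin^2\varphi_i\qquad(j\in I).$$
For $i=0$ this relation holds with $\ge$. We use the identity
$$\tan\beta\,(\sin\varphi_i+\sin\varphi_{i+1})=\cos\varphi_i-\cos\varphi_{i+1}.$$
It shows that the quantities of Lemma 4.3, for $G=g_j$ and the chord $[x_i,x_{i+1}]$, satisfy
$$(A+B)^2\ge b_j(\cos\varphi_i-\cos\varphi_{i+1})^2\ge D+ce^2.$$
So every chord is feasible. By 4.1,
$$f(x_i)-f(\bar x)=\tfrac12(P\sin^2\varphi_i+Q\cos^2\varphi_i)+O(e^3),$$
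again with $\ge$ for $i=0$. These values decrease because $P\le Q-ce^2$. Put $x'=x_k$ and note that $\cos\varphi_k=0$.

In both cases we have reached, in at most $k$ steps, a point $x'$ with $\|x'-\bar x\|\le Ce^2$ and $\|g_I(x')\|\ge ce^2$. For small $e$ such a point falls under Case 1. Every later application of the construction therefore takes one step and squares the error. Q.E.D.

## APPENDIX

We construct the valley used in the proof of Theorem 2.7(b). Constants here depend only on $d$ and $s$.

**A.1 Lemma.** *Let $d\ge1$. For each large integer $k$ there are an open set $U\subset[0,k]^d$, a number $\ell\in[ck^d,Ck^d]$, and $C^\infty$ functions $\tau:U\to R$ and $\psi:R^d\to[0,2]$, with $\psi$ compactly supported in $U$, such that:*

*(i) $\nabla\tau$ and the derivatives of $\psi$ up to order $s$ are bounded by $C$;*

*(ii) $\psi=\tau=1$ at some point;*

*(iii) $\|\nabla\psi\|\ge c/\ell$ wherever $\psi\ge1$ and $\tau\le\ell-1$.*

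**Proof.** Order the $k^d$ unit cubes of $[0,k]^d$ so that consecutive cubes share a facet. This is possible by induction on $d$, reversing the order in alternate layers. In each cube except the first and the last, join the centers of the entry and exit facets by a smooth embedded arc through the interior. Take the arc straight and perpendicular to the facets near its ends. Up to congruence two arcs suffice, one straight and one bent. Together the arcs form a smooth embedded curve of length comparable to $k^d$. Parametrize it by arc length on $(-1,\ell+1)$.

For a small $\delta>0$ depending only on the two arcs, the open normal discs of radius $2\delta$ stay in their cubes, are disjoint, and form a tubular neighborhood $U$. When $d=1$ the discs are points. For $y\in U$, let $\tau(y)$ be the parameter of its disc, and let $\delta^2\nu(y)$ be its squared distance from the center of that disc. Since there are only two local shapes, the derivatives of $\tau$ and $\nu$ of orders $1,\dots,s$ are bounded, and $\|\nabla\tau\|\ge c$. Moreover $\nabla\tau$ is normal to the disc and $\nabla\nu$ is parallel to it.

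Fix a smooth nondecreasing function $b$ with $b=0$ on $(-\infty,0]$ and $b=1$ on $[1,\infty)$. Define
$$\psi=b(\tau)\,b(\ell-\tau)\,b(1-\nu)\Big(1+\frac{\tau-1}{\ell}\Big)$$
on $U$, and $\psi=0$ elsewhere. The support lies in the compact set $\{0\le\tau\le\ell,\ \nu\le1\}$, and (i) holds. The point with $\tau=1$ and $\nu=0$ gives (ii).

If $\psi\ge1$, then $\tau\ge1$ and $b(1-\nu)\ge\frac12$. If also $\tau\le\ell-1$, the component of $\nabla\psi$ normal to the disc is $b(1-\nu)\nabla\tau/\ell$. This proves (iii). Q.E.D.
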